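\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title{A Short Convergence Proof for the Distributed Computation of a Common Fixed Point of Paracontractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $m$ agents holds a paracontraction of $\R^n$ and repeatedly applies it to the average of its neighbors' states. Fullmer, Wang and Morse proved that all of the states converge to one common fixed point of the maps, provided that such a point exists, the norm is a $p$-norm with $1<p<\infty$, and the time-varying neighbor graph is always strongly connected. We give a short, self-contained proof of their theorem. We select a limit point of the trajectory in which as many agents as possible occupy one outermost position, and then go back a single step in time. No matrix products, Perron--Frobenius theory or prior convergence theorems for paracontractions or consensus are needed.
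\end{abstract}

\section{Introduction}

Consider $m>1$ agents, with labels in $\mathbf{m}=\{1,\ldots,m\}$, who wish to solve the equations $M_i(y)=y$, $i\in\mathbf{m}$, when the map $M_i:\R^n\to\R^n$ is available only to agent $i$. At time $t$, agent $i$ holds an estimate $x_i(t)\in\R^n$ and can read the estimates of the agents in a set $\mathcal{N}_i(t)\subseteq\mathbf{m}$. This set of \emph{neighbors} always contains $i$. The \emph{neighbor graph} $\mathbb{N}(t)$ has vertex set $\mathbf{m}$ and an arc from $j$ to $i$ for each $j\in\mathcal{N}_i(t)$.

The maps of interest are those of \citet{EKN}. A continuous map $M:\R^n\to\R^n$ is called a \emph{paracontraction} for a norm $\|\cdot\|$ if
\begin{equation}\label{para}
M(y)=y\ \text{ and }\ M(z)\neq z\quad\Longrightarrow\quad \|M(z)-y\|<\|z-y\|.
\end{equation}
Euclidean projections onto nonempty closed convex sets are the basic examples. They arise in the distributed solution of linear equations \citep{MLM} and in constrained consensus \citep{NOP}. Proximal maps of closed proper convex functions are further examples.

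\citet{FWM} showed that the agents reach their goal by alternately averaging and applying their own maps. Their proof divides time into blocks over which the product of the averaging matrices is positive. It identifies the fixed points of each block map by Perron--Frobenius theory, and shows that each block map is a paracontraction of $\R^{mn}$ by following the cases of equality through the block. It then invokes the convergence theorem of \citet{EKN} for sequences drawn from a finite set of paracontractions. \citet{FM} carry this method over to repeatedly jointly strongly connected graphs. They also give an easier proof for the Euclidean norm and doubly stochastic weights, which does not cover the general case.

A second route, which also leads to more general results, is due to \citet[Section~5.4]{PCC}, following the treatment of projections in \citet{PC}. The agents' distances to a common fixed point satisfy a recurrent averaging inequality $d(t+1)\le W(t)d(t)$, with $W(t)$ stochastic. A separately proved consensus theorem for such inequalities gives the distances a common limit. A further argument is then needed to pass from agreement of the distances to agreement of the vectors.

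The proof below needs neither convergence theorem, and it examines just one step of the iteration. Several of its ingredients are borrowed. The max-distance Lyapunov function and the use of strict convexity come from \citet{FWM}. Deducing convergence from one good limit point is the usual Fej\'er monotonicity argument, as in \citet{EKN}. Running the dynamics on the limit set is the idea of the invariance principle \citep{LaSalle}. Related compactness and convexity arguments for consensus appear in \citet{Moreau}, \citet{Krause} and \citet{LL}, where the states stay in a (possibly generalized) convex hull of the previous states, as ours need not. Our last step is the familiar proof of the maximum principle on a graph. What we add is an extremal choice of limit point, for which one backward step yields both agreement and the fixed point equations.

\section{The Problem}

Fix $p$ with $1<p<\infty$, and let $\|\cdot\|$ be the $p$-norm on $\R^n$. Starting from arbitrary vectors $x_i(0)$, the agents follow the rule
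\begin{equation}\label{iter}
x_i(t+1)=M_i\Bigg(\frac{1}{|\mathcal{N}_i(t)|}\sum_{j\in\mathcal{N}_i(t)}x_j(t)\Bigg),\qquad i\in\mathbf{m},\quad t\ge 0.
\end{equation}
Our aim is to prove the main theorem of \citet{FWM}.

\begin{thm}\label{main}
Let $M_1,\ldots,M_m$ be paracontractions for $\|\cdot\|$ which have a common fixed point, and let each of $\mathbb{N}(1),\mathbb{N}(2),\ldots$ be strongly connected. Then for every solution of \eqref{iter} there is a common fixed point $w$ of the $M_i$ such that $x_i(t)\to w$ as $t\to\infty$, for all $i\in\mathbf{m}$.
\end{thm}

\section{Analysis}

Collect the states in the vector $x(t)=(x_1(t),\ldots,x_m(t))\in(\R^n)^m$. By a \emph{limit point} of $x(t)$ we mean the limit of a convergent subsequence. The theorem reduces to the following statement.

\begin{prop}\label{tech}
Under the hypotheses of Theorem~\ref{main}, $x(t)$ has a limit point $(w,\ldots,w)$ in which $w$ is a common fixed point of the $M_i$.
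\end{prop}

The reduction uses one monotonicity property.

\begin{lem}\label{mono}
For every common fixed point $y$ of the $M_i$, the sequence $V_y(t)=\max_{i\in\mathbf{m}}\|x_i(t)-y\|$ is nonincreasing.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{mono}]
The closed ball of radius $V_y(t)$ about $y$ contains all of the $x_j(t)$, and hence their averages. By \eqref{para}, each $M_i$ maps this ball into itself.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $w$ from Proposition~\ref{tech}. Then $V_w(t)$ tends to $0$ along a subsequence. It is nonincreasing by Lemma~\ref{mono}, so $V_w(t)\to0$.
\end{proof}

To prove the proposition we use the strict convexity of the norm, in the following form.

\begin{lem}\label{round}
Suppose $w$ is a convex combination, with positive weights, of vectors $b_j$ satisfying $\|b_j-y\|\le\|w-y\|$. Then every $b_j$ equals $w$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{round}]
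The function $f(u)=\|u-y\|^p$ is strictly convex, because $s\mapsto|s|^p$ is. If the $b_j$ were not all equal, we would have $f(w)<\max_j f(b_j)\le f(w)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{tech}]
Fix a common fixed point $y$. By Lemma~\ref{mono}, $V_y(t)$ has a limit $r\ge0$. Thus $x(t)$ is bounded, its set $\Omega$ of limit points is nonempty, and
\begin{equation}\label{level}
\max_{i\in\mathbf{m}}\|a_i-y\|=r\qquad\text{for every }a\in\Omega.
\end{equation}
Let $w\in\R^n$ be a component of some point of $\Omega$ with $\|w-y\|=r$. Keeping $w$ fixed, choose $a\in\Omega$ so that the set
\[
\mathcal{A}=\{i\in\mathbf{m}:a_i=w\}
\]
has as many elements as possible. In particular, $\mathcal{A}$ is nonempty.

Take times $t_k\to\infty$ with $x(t_k)\to a$. The trajectory is bounded and there are finitely many graphs on $\mathbf{m}$. So, after passing to a subsequence, $x(t_k-1)$ converges to some $b\in\Omega$, and all of the $\mathbb{N}(t_k-1)$ equal one strongly connected graph $\mathbb{N}$, with neighbor sets $\mathcal{N}_i$. By \eqref{iter} and continuity,
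\[
a_i=M_i(z_i),\qquad\text{where}\quad z_i=\frac{1}{|\mathcal{N}_i|}\sum_{j\in\mathcal{N}_i}b_j .
\]

Let $i\in\mathcal{A}$. By \eqref{level}, every $b_j$ is within distance $r$ of $y$, so
\[
\|z_i-y\|\le r=\|w-y\|=\|M_i(z_i)-y\|.
\]
In view of \eqref{para}, this forces $z_i=M_i(z_i)=w$. Hence $M_i(w)=w$, and Lemma~\ref{round} gives $b_j=w$ for every $j\in\mathcal{N}_i$.

Since $i\in\mathcal{N}_i$ for all $i$, we have shown that
\begin{equation}\label{chain}
\mathcal{A}\ \subseteq\ \bigcup_{i\in\mathcal{A}}\mathcal{N}_i\ \subseteq\ \{j\in\mathbf{m}:b_j=w\}.
\end{equation}
By the choice of $a$, the last set has at most $|\mathcal{A}|$ elements, so the three sets coincide. Thus no arc of $\mathbb{N}$ enters $\mathcal{A}$ from outside, and strong connectivity gives $\mathcal{A}=\mathbf{m}$. Therefore $a=(w,\ldots,w)$, and $M_i(w)=w$ for all $i\in\mathbf{m}$.
\end{proof}

\section{Concluding Remarks}

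The proof adapts to weaker hypotheses through three small changes, which can be made together. No priority is claimed for the resulting statements; compare \citet{FM} and \citet{PCC}.

First, the averages in \eqref{iter} may be replaced by convex combinations whose weights $s_{ij}(t)$, $j\in\mathcal{N}_i(t)$, are bounded below by a positive constant. Choose the subsequence so that the weights $s_{ij}(t_k-1)$ also converge. Their limits are positive, so Lemma~\ref{round} still applies.

Second, it is enough that, for some $l$, the union of any $l$ consecutive neighbor graphs be strongly connected. Equality in \eqref{chain} was obtained without connectivity, and it shows that $b$ is another maximizing limit point with the same set $\mathcal{A}$. The backward step can therefore be repeated with $b$ and $t_k-1$ in place of $a$ and $t_k$. After $l$ steps we have a subsequence along which none of $\mathbb{N}(t_k-1),\ldots,\mathbb{N}(t_k-l)$ has an arc entering $\mathcal{A}$ from outside. Again $\mathcal{A}=\mathbf{m}$.

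Third, $\|\cdot\|$ may be any norm on $\R^n$. Only the appeal to Lemma~\ref{round} needs attention. The components of points of $\Omega$ which lie at distance $r$ from $y$ form a nonempty compact set. Take $w$ to be a member of this set with the largest Euclidean norm. For $i\in\mathcal{A}$, the equation $z_i=w$ and the triangle inequality force $\|b_j-y\|=r$ for every $j\in\mathcal{N}_i$. Hence $\|b_j\|_2\le\|w\|_2$ for these $j$, and Lemma~\ref{round}, applied with the Euclidean norm and center $0$, gives $b_j=w$.

\end{document}
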